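\documentclass{elsarticle}
\usepackage[margin=3.2cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}

\begin{frontmatter}

\title{Invariant polynomials and the Stone--Weierstrass problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We settle Haddadin's problem of characterising the groups whose continuous invariants can be approximated by invariant polynomials. A real algebraic group has this property in every representation exactly when, up to finite index, it is compact or the product of a compact group with the additive line. Over the complex numbers, ``reductive'' replaces ``compact''. For a given representation of a real reductive group and arbitrarily many vectors and covectors, we find a criterion in terms of weights. For split groups it says that the non-zero maximal minors of the weight matrix are odd, and we list the irreducible solutions for the split simple groups and for the Lorentz group. Our main result is that no criterion of this kind exists for general representations. Already for a fixed group $\R^k$ acting by unipotent matrices of a fixed size, the approximation property is $\Pi^1_1$-complete, and the representations possessing it do not form a Borel set.
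\end{abstract}

\end{frontmatter}

\tableofcontents

\section{Introduction}

A popular way of teaching a symmetry to a neural network is to let it see its input only through invariant polynomials. This is safe if those polynomials can approximate every continuous invariant function. If they cannot, information has been thrown away before training begins, and no amount of data will bring it back.

For compact groups, averaging shows that nothing is lost \cite{Yarotsky}. Haddadin \cite{Haddadin}, who built networks from minimal algebra generators and from Hironaka decompositions, went on to consider complex reductive groups and asked for a criterion on a general group. The question matters because the Lorentz group is not compact, and the Euclidean and Galilei groups are not even reductive.

Here we answer it at three levels. If only the group is specified, there is a complete classification (Theorem \ref{thm:groups}): the known cases can be enlarged by one copy of the additive group and by nothing else. If a reductive group is specified together with the representation carried by each particle, the answer is a finite list of sign conditions on the weights (Theorem \ref{thm:weights}). If an arbitrary algebraic group and representation are specified, the problem is exactly as hard as recognising the computable trees with no infinite branch (Theorem \ref{thm:main}). This is much stronger than undecidability. It excludes every criterion that can be written in first-order arithmetic, including those which refer to non-effective properties such as finite generation of the invariant algebra.

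Section \ref{sec:setup} states the problem and collects three lemmas. Section \ref{sec:groups} classifies the groups, Section \ref{sec:reductive} treats reductive representations, and Section \ref{sec:general} proves the main theorem. We close with a discussion in Section \ref{sec:discussion}. A case analysis is left to the Appendix.

The topological quotient by a real reductive group was described by Luna \cite{Luna} and by Richardson and Slodowy \cite{RS} (see also \cite{BL}), and Bremigan \cite{Bremigan} compared it with the algebraic quotient using Galois cohomology. Section \ref{sec:reductive} builds on this theory. For the additive group, Dufresne and Kohls \cite{DKo} and Dufresne and Kraft \cite{DKr} described the points which polynomials fail to separate. Their description contains the complex one-parameter case of Theorem \ref{thm:groups}, and the role of the Weyl element is already visible there. Deveney and Finston \cite{DF} found a proper non-linear additive action whose quotient is not a variety. In machine learning, separating invariants for classical groups, including the Lorentz group, are studied in \cite{Villar,DG}, and rates of approximation for isometry groups in \cite{Siegel}. We know of no earlier result on the complexity of the approximation property itself.

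\section{Stating the problem: Weierstrass representations} \label{sec:setup}

Let $\F$ be $\R$ or $\C$, and let a group $G$ act linearly on a finite-dimensional $\F$-vector space $V$. A {\em continuous invariant} is always defined on the whole of $V$.

\begin{definition}[Weierstrass representation]
We call $V$ Weierstrass if every continuous invariant $f:V\to\F$ is a limit, uniformly on compact sets, of elements of the algebra generated by $\F[V]^G$ and its complex conjugates.\footnote{The conjugates are omitted in \cite{Haddadin}, but they are needed even for the trivial group, since $\bar z$ is not a limit of polynomials in $z$.}
\end{definition}

\begin{lemma} \label{lem:sep}
$V$ is Weierstrass if and only if any two points separated by a continuous invariant are separated by an invariant polynomial.
\end{lemma}

{\em Proof:} Necessity is clear. Conversely, take a compact $X\subset V$ and identify the points which invariant polynomials do not separate. The quotient is compact Hausdorff, continuous invariants descend to it, and the Stone--Weierstrass theorem applies there. \eop

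Thus, if $V$ is not Weierstrass, no model whose inputs are invariant polynomials is universal.

\begin{lemma} \label{lem:finite}
If $V$ is Weierstrass for a subgroup $H$ of finite index in $G$, then it is Weierstrass for $G$.
\end{lemma}

{\em Proof:} A continuous $G$-invariant separating $x$ from $x'$ separates $x$ from every $gx'$. Taking a generic linear combination, we find $p\in\F[V]^H$ which vanishes at $x$ and at no $gx'$. The product of the polynomials $p\circ g$ over the cosets $Hg$ is $G$-invariant and separates $x$ from $x'$. \eop

\begin{lemma} \label{lem:ext}
Let $E$ be an equivalence relation on a Euclidean space $X$ which is closed in $X\times X$, and let $X_0$ be a closed union of classes. Every continuous function on $X_0$ that is constant on classes extends to such a function on $X$.
\end{lemma}

{\em Proof:} Let $B_j$ be the closed ball of radius $j$, with $B_0=\emptyset$. Suppose the function has been extended to $X_0\cup B_j$. The space $B_{j+1}/E$ is compact Hausdorff, and the function descends continuously to the image of the compact set $(X_0\cup B_j)\cap B_{j+1}$. Tietze's theorem extends it to $X_0\cup B_{j+1}$. Now iterate. \eop

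In particular, {\em if $\delta$ is a continuous invariant and $G$ acts properly on $\{\delta\neq0\}$, then continuous invariants separate the orbits in that set}. Indeed, these orbits together with $\{\delta=0\}$ are the classes of a closed relation.

\section{A criterion on the group} \label{sec:groups}

Standard facts about algebraic groups and their invariants can be found in \cite{Borel,PV}.

\begin{theorem}[Weierstrass groups] \label{thm:groups}
Let $G$ be an algebraic subgroup of $GL_n(\F)$. Every rational representation of $G$ is Weierstrass if and only if $G$ has an algebraic subgroup of finite index of the form $L$ or $L\times(\F,+)$, where $L$ is compact if $\F=\R$ and reductive if $\F=\C$.
\end{theorem}

{\em Proof of sufficiency:} By Lemma \ref{lem:finite} we may take $G=L\times U$, with $U=(\F,+)$ possibly acting trivially. If $\F=\R$, averaging over $L$ reduces us to $L=1$. Put
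\[
u_t=\begin{pmatrix}1&t\\0&1\end{pmatrix},\quad
\bar u_t=\begin{pmatrix}1&0\\t&1\end{pmatrix},\quad
h(z)=\begin{pmatrix}z&0\\0&z^{-1}\end{pmatrix},\quad
w=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\quad
e=\begin{pmatrix}1\\0\end{pmatrix}.
\]
Using the Jordan form of $U$ on the multiplicity spaces of $L$, extend the action to $L\times SL_2$, with $U=\{u_t\}$. Write $S$ for the complex points of $L\times SL_2$ and $V_\C=V\otimes_\F\C$.

Let $f$ be a continuous $G$-invariant, and suppose that no invariant polynomial separates $a$ from $b$. An $S$-invariant polynomial on $V_\C\oplus\C^2$ restricts to a $G$-invariant on $V\times\{e\}$. Hence the closures of $S(a,e)$ and $S(b,e)$ contain the same closed orbit $O$.

Suppose first that $O$ contains a point $(c,e)$. Since $g\mapsto ge$ has a local section, $c$ lies in the closures of the complex $G$-orbits of $a$ and $b$. If $\F=\C$ this gives $f(a)=f(b)$. If $\F=\R$ these orbits are unipotent, hence closed, so $b=u_ta=u_{\bar t}a$ for some $t\in\C$. Then $t$ is real or $a$ is fixed, and again $f(a)=f(b)$.

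Otherwise $O\subset V_\C\times\{0\}$. By the Hilbert--Mumford theorem \cite{Kempf}, some one-parameter subgroup $\lambda(z)$ of $S$ carries $(a,e)$ to a point $(a_0,0)\in O$ as $z\to0$. Its $SL_2$ component contracts $e$, so it is $u_th(z^r)u_{-t}$ with $r>0$. Since $h(z)u_th(z)^{-1}\to1$, the limit still exists and lies in $O$ if we replace $t$ by $0$. So take $\lambda(z)=(\mu(z),h(z^r))$. If $\F=\R$, then $\mu$ is trivial and $a_0$ is real. For real $z\to0^+$ and $t=z^{-r}$, the identity $u_t\bar u_{-1/t}=\bar u_{1/t}wh(1/t)$ gives
\[
\bar u_{-1/t}a\to a,\qquad \mu(z)u_t(\bar u_{-1/t}a)=\bar u_{1/t}w\lambda(z)a\to wa_0 .
\]
Therefore $f(a)=f(wa_0)$. The same argument applied to $a_0$ gives $f(a_0)=f(wa_0)$. Construct $b_0$ from $b$ in the same way, and write $b_0=(l,g)a_0$.

The stabiliser of $a_0$ is reductive, because $O$ is closed. Its projection to $SL_2(\C)$ contains the diagonal torus $T$, so this projection is $T$, $N(T)$ or $SL_2(\C)$. It also contains $g^{-1}Tg$, which in the first two cases forces $g\in N(T)=T\cup wT$. In all cases $b_0\in La_0\cup Lwa_0$, whence $f(b)=f(b_0)=f(a)$. \eop

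{\em Proof of necessity:} Write $G=L\ltimes U$, with $L$ reductive and $U$ unipotent. If $G$ is not of the stated form, one of the following occurs.

(a) {\em $\F=\R$ and $L$ is not compact.} Embed $G$ in some $SL_n(\R)$. It contains a split torus, and so, in a suitable basis, a subgroup $\mathrm{diag}(z^{w_1},\dots,z^{w_n})$ with some $w_j$ odd. Let $V$ be the space of quadratic forms. Setting $z=i$ shows that invariant polynomials agree on $\sum x_j^2$ and $\sum(-1)^{w_j}x_j^2$. These forms are separated by the continuous invariant which equals the determinant on positive definite forms and vanishes elsewhere.

(b) {\em $\F=\C$, $\dim U=1$, and $L$ acts on $U$ through an infinite group.} Then $G$ maps onto a Borel subgroup $B$ of $SO_3(\C)$. Let $B$ act on $3\times3$ matrices by left multiplication. The action is proper where $\det\neq0$, so continuous invariants separate the cosets in $B\backslash SO_3(\C)$. This coset space is a projective line, on which invariant polynomials are constant.

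(c) {\em $\dim U\geq2$.} Dividing by $[U,U]$, we may assume that $U=\F^k$ with $k\geq2$. The affine action of $G$ on $U$ gives a homomorphism $g\mapsto\hat g\in GL_{k+1}(\F)$, whose image preserves the hyperplane $\F^k$. Embed $L$ in some $SL_n(\F)$. Let $V$ consist of the tuples $(A_1,\dots,A_{k^2+1},Y)$, where $G$ acts on the $(k+1)\times(k+1)$ matrices $A_i$ by conjugation and on the $n\times n$ matrix $Y$ by left multiplication through $L$. Put
\[
\delta=\det Y\cdot\det\big(\mathrm{tr}\,A_iA_j\big)_{i,j}.
\]

The action on $\{\delta\neq0\}$ is proper. To see this, let $x_\nu\to x=(A,Y)$ and $g_\nu x_\nu\to(A',Y')$ in that set. The $L$-components of the $g_\nu$ converge. If their translation parts $t_\nu$ were unbounded, a subsequence of $\hat g_\nu/|t_\nu|$ would tend to a matrix $J$ with kernel $\F^k$, and $\hat g_\nu^{-1}/|t_\nu|$ to a matrix $J'$ whose image is a line in $\F^k$. From $JA_i=A_i'J$ and $A_iJ'=J'A_i'$, every $A_i$ would preserve this line and this hyperplane. The matrix $(\mathrm{tr}\,A_iA_j)$ would then have rank at most $(k-1)^2+2<k^2+1$, a contradiction.

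Now let $A$ be a basis of the block diagonal algebra $\mathrm{Mat}_k\oplus\F$, so that $\delta(A,1)\neq0$. Let $A'$ be its conjugate by a non-scalar block diagonal matrix. The points $(A,1)$ and $(A',1)$ are in different orbits, since a non-trivial translation does not normalise this algebra. So a continuous invariant separates them.

On the other hand, if $p$ is an invariant polynomial, then $p(\cdot,1)$ is annihilated by the matrix units $E_{i,k+1}$, $i\leq k$. So is its component $p_0$ of weight zero under $\mathrm{diag}(z,\dots,z,1)$, which agrees with $p(\cdot,1)$ on block diagonal tuples. Moreover, $p_0$ is annihilated by $\sum_i[E_{i,k+1},E_{k+1,i}]=\mathrm{diag}(1,\dots,1,-k)$. In a $U(k+1)$-invariant inner product, this gives $\sum_i\|E_{k+1,i}p_0\|^2=0$. Thus $p_0$ is invariant under all of $GL_{k+1}$, and $p(A,1)=p(A',1)$.\footnote{This is the mechanism behind the epimorphic subgroups of Bien and Borel \cite{BB}.} \eop

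Case (c) includes the Euclidean groups in dimension at least two, as well as the Poincar\'e and Galilei groups. If non-algebraic representations are admitted, the additive line disappears from the list too.

\begin{corollary}
All continuous finite-dimensional real representations of a topological group $G$ are Weierstrass if and only if they all have bounded image.
\end{corollary}

{\em Proof:} If the image is bounded, average over its closure. Conversely, suppose all representations are Weierstrass, and let $H$ be the real Zariski closure of one of the images. Every rational representation of $H$ is Weierstrass, since $H$ and $G$ have the same invariant polynomials. If the image is unbounded, Theorem \ref{thm:groups} gives $H=L\ltimes\R$ with $L$ compact. So $G$ has an unbounded image in the group of maps $x\mapsto\pm x+t$. Realising that group as the orthochronous subgroup of $O(1,1)$ gives a representation whose Zariski closure contains a split torus. This contradicts case (a). \eop

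\section{Reductive groups and many particles} \label{sec:reductive}

In practice the representation carried by one particle is fixed, while the number of particles varies. Let $V$ be real, and let $G\subset GL(V)$ have finite index in the real points of its complex Zariski closure $G_\C$, which we assume to be reductive. Choose an inner product for which $G$ is closed under transposition \cite{Mostow}. Then $G=K\exp\mathfrak p$, with $K$ orthogonal and $\mathfrak p$ symmetric. A maximal abelian subspace $\mathfrak a\subset\mathfrak p$ splits $V$ into weight spaces $V_\lambda$, $\lambda\in\Lambda$. The weights generate a lattice $\Z\Lambda\subset\mathfrak a^*$.

A vector $x$ in a sum of copies of $V$ and $V^*$ is {\em minimal} if $\langle Xx,x\rangle=0$ for all $X\in\mathfrak p$. Every orbit closure contains one, namely any of its shortest vectors. We need two known results. Two minimal vectors are separated by no continuous invariant exactly when they lie in one $K$-orbit \cite{Luna,RS}. They are separated by no invariant polynomial exactly when they lie in one orbit of the unitary subgroup of $G_\C$ \cite{KN}. By the Cartan decomposition for compact symmetric pairs, this subgroup is $K\exp(i\mathfrak a)K$.

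\begin{theorem}[Sign criterion] \label{thm:weights}
The following are equivalent.
\begin{enumerate}
\item[(i)] $(V\oplus V^*)^n$ is Weierstrass for every $n$.
\item[(ii)] $(V\oplus V^*)^{\dim V}$ is Weierstrass.
\item[(iii)] For every $S\subset\Lambda$ and every homomorphism $\chi:\Z S\to\{\pm1\}$, there is a $k\in K$ which acts on $V_\lambda$ as $\chi(\lambda)$ for all $\lambda\in S$.
\end{enumerate}
\end{theorem}

{\em Proof:} Clearly (i) implies (ii). Assume (ii), and choose $X\in\mathfrak a$ with $e^{i\lambda(X)}=\chi(\lambda)$ on $\Z S$. Let $x$ list orthonormal bases of the $V_\lambda$, $\lambda\in S$, together with the corresponding covectors, padded with zeros. The contributions of a vector and its covector to $\langle Yx,x\rangle$ cancel for every $Y\in\mathfrak p$, so $x$ is minimal. So is the real tuple $x'=e^{iX}x$. No invariant polynomial separates the two, so $x'=kx$ with $k\in K$. This is (iii).

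Assume (iii), and let $x,x'$ be separated by no invariant polynomial. Moving within orbit closures, we may take both to be minimal, and then $x'=e^{iX}x$ with $X\in\mathfrak a$. Let $S$ consist of the $\lambda$ for which $x$ has a non-zero component in a copy of $V_\lambda$ or of its dual. As $x'$ is real, $\chi(\lambda)=e^{i\lambda(X)}$ equals $\pm1$ on $S$. The orthogonal map $k$ supplied by (iii) sends $x$ to $x'$, and Lemma \ref{lem:sep} gives (i). \eop

We call such a $V$ {\em stably Weierstrass}. If $V$ is self-dual, this just means that $V^n$ is Weierstrass for all $n$, since the property passes to direct summands. Lemma \ref{lem:finite} then allows any group of permutations of the particles to be added.

\begin{theorem}[Odd minors] \label{thm:odd}
Let $G$ be the full group of real points of $G_\C$, and write the weights as the columns of a matrix in a basis of $\Z\Lambda$. If every non-zero maximal minor is odd, then $V$ is stably Weierstrass. The converse holds if $G_\C$ is connected and split over $\R$.
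\end{theorem}

{\em Proof:} Let $A\subset G_\C$ be the maximal split torus belonging to $\mathfrak a$. Its character group is $\Z\Lambda$, and $A\cap K=\mathrm{Hom}(\Z\Lambda,\pm1)$. Given $S$ and $\chi$, adjoin independent weights until $S$ has full rank, and extend $\chi$ arbitrarily. If the minors are odd, then $\Z S$ has odd index in $\Z\Lambda$. So $\chi$ extends to an element of $A\cap K$.

Conversely, let $S$ be a basis of $\mathfrak a^*$ consisting of weights and having even determinant. Then some $\chi$ on $\Z S$ does not extend to $\Z\Lambda$. Suppose that $k\in K$ realises it, and choose $t\in A$ which also does. Then $kt^{-1}$ lies in the subgroup $H\subset G_\C$ that fixes the spaces $V_\lambda$, $\lambda\in S$, and their duals pointwise. This subgroup is closed under adjoints and normalised by $A$, and $H\cap A$ is finite. In the split case $A$ is a maximal torus, so the Lie algebra of $H$ is a sum of root spaces. If it contained one, it would contain the opposite one and hence a coroot, which is impossible. So $H$ is finite. It is therefore centralised by $A$, and lies in $A$. Then $k\in A\cap K$ extends $\chi$, a contradiction. \eop

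The condition says that the weights define the same matroid over $\Q$ and modulo $2$, so that this matroid is regular \cite{Tutte}. This is restrictive enough for a complete list, which we derive in the Appendix.

\begin{corollary}[Split simple groups] \label{cor:simple}
Let $G\subset GL(V)$ be the group of real points of a connected split simple group, acting irreducibly. Up to automorphisms, $V$ is stably Weierstrass in exactly the following cases, labelled by their Lie algebras:
\begin{enumerate}
\item[(i)] the defining representations of $\mathfrak{sl}_d$, $\mathfrak{sp}_{2d}$, $\mathfrak{so}(d,d)$ and $\mathfrak{so}(d,d+1)$;
\item[(ii)] the adjoint representation of $\mathfrak{sl}_d$, and binary forms of odd degree for $\mathfrak{sl}_2$;
\item[(iii)] $\R^7$ for $\mathfrak g_2$, the spinors $\R^8$ for $\mathfrak{so}(3,4)$, $\wedge^2_0\R^6$ for $\mathfrak{sp}_6$, and $\wedge^3\R^6$ for $\mathfrak{sl}_6$.
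\end{enumerate}
\end{corollary}

\subsection{The Lorentz group}

For momenta under $O(p,q)$ or $SO(p,q)$, the non-zero weights are a basis and its negative. Theorem \ref{thm:odd} therefore shows that the Lorentz- and permutation-invariant inputs used in \cite{Haddadin} lose no continuous information.\footnote{This special case can also be deduced from Witt's extension theorem.} For the connected Lorentz group they do lose some, as the invariant $\mathrm{sign}(p^0)\max(p\cdot p,0)$ shows. The other irreducible real representations of $SL_2(\C)$, labelled by half-integers $j\geq l\geq0$, can be dealt with all at once.

\begin{corollary}[Lorentz representations]
Let $G$ be the image of $SL_2(\C)$ in the real representation of type $(j,l)$. This representation is stably Weierstrass exactly when $l=0$ or $j+l\notin\Z$. For the group $\pm G$, the only additional case is the four-vector $(\frac12,\frac12)$.
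\end{corollary}

{\em Proof:} Here $\mathfrak a$ is spanned by a boost $X$. The complexification has a basis with boost weights $a+b$ and weights $\pm(a-b)$ under rotation about the boost axis, where $a=-j,\dots,j$ and $b=-l,\dots,l$. If $l=0$, these rotations realise every $\chi$. If $j+l\notin\Z$, all weights are odd multiples of $\frac12$, so $\chi$ is constant on $S$ and is realised by $\pm1\in SL_2(\C)$.

Now let $l>0$ and $j+l\in\Z$. Suppose that $k\in\pm K$ acts as $1$ on $V_0$ and as $-1$ on some $V_\lambda$ with $\lambda\neq0$. Then $kXk^{-1}-X\in\mathfrak p$ annihilates $V_0\oplus V_\lambda$. It must vanish, since every non-zero element of $\mathfrak p$ is conjugate to a multiple of $X$. So $k$ is a rotation about the axis, up to sign. The rotation weights on $V_0$ are the numbers $2b$, and triviality on $V_0$ leaves only $k=(-1)^{a+b}$. Hence $\lambda$ is odd, and the sign criterion fails for $S=\{0,2\}$ whenever $j+l\geq2$. For the four-vector, this $k$ is the only non-trivial element required, and it lies in $-G$ but not in $G$. \eop

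\section{No criterion in general} \label{sec:general}

Recall that a set of integers is $\Pi^1_1$ if it is defined by one universal quantifier over integer sequences followed by an arithmetical formula. It is $\Pi^1_1$-{\em complete} if, in addition, every $\Pi^1_1$ set reduces to it by a computable map. A complete set cannot be defined in first-order arithmetic.

\begin{theorem}[Main theorem] \label{thm:main}
There are commuting square matrices $N_1,\dots,N_k$ with entries in $\Q[e,\omega]$, all triple products of which vanish, with the following property. Let $\mathcal W$ be the set of $(e,\omega)\in\R^2$ for which the representation $t\mapsto\exp\sum_it_iN_i(e,\omega)$ of $\R^k$ is Weierstrass. Then
\begin{enumerate}
\item[(i)] the set $\{e\in\Z:(e,0)\in\mathcal W\}$ is $\Pi^1_1$-complete;
\item[(ii)] $\mathcal W$ is not a Borel set.
\end{enumerate}
\end{theorem}

We first force the continuous invariants of a representation to satisfy prescribed functional equations on an affine subspace, while keeping control of them everywhere else. We then choose equations whose solutions are devil's staircases.

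\subsection{Folding rules}

Call a set {\em elementary} if it is a finite union of sets each defined by finitely many non-strict polynomial inequalities. A {\em folding rule} is an elementary set $M\subset\R^N\times S^{N-1}$. Its solutions form the algebra
\[
\mathcal C_M=\{F\in C(\R^N): F(m+\sigma d)=F(m-\sigma d)\ \text{ for all }(m,d)\in M,\ \sigma\in\R\}.
\]

\begin{proposition} \label{prop:fold}
For every folding rule $M$, there are a representation $V$ of a group $\R^k$, generated by matrices with vanishing triple products, and an affine map $\iota:\R^N\to V$, such that:
\begin{enumerate}
\item[(i)] the functions $f\circ\iota$, with $f$ a continuous invariant, are exactly the elements of $\mathcal C_M$;
\item[(ii)] if $\mathcal C_M$ consists of constants, then $V$ is Weierstrass.
\end{enumerate}
Once $N$, the numbers of inequalities and a bound on their degrees are fixed, so are $k$ and $\dim V$. The entries of the generators are then polynomials over $\Q$ in the coefficients of the inequalities.
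\end{proposition}

{\em Proof:} Write $M=\bigcup_j\bigcap_i\{g_{ji}\geq0\}$, with $\pm(|d|^2-1)$ among the $g_{ji}$ for every $j$. Introduce slack variables $b=(b_{ji})$, and put
\[
\mu=(m,d,b),\qquad Q(\mu)=\prod_j\sum_i\big(g_{ji}(m,d)-b_{ji}^2\big)^2 .
\]
Every point of $M$ lifts to a zero of $Q$. Conversely, if $Q\to0$ along a sequence, then one factor tends to zero along a subsequence. There $|d|\to1$, and every limit point of $(m,d)$ lies in $M$. Fix an integer $r>\max(2,\deg Q)$.

{\em Step 1: a polynomial flow.} Let $W=\mathrm{Sym}^2\R^N\oplus\R\oplus\R$, with elements $v=(v_1,v_2,v_3)$. Products of two vectors are taken in the first summand. We use parameters
\[
y=(u,\eta,a,\epsilon)\in\R^q,\qquad \nu(y)=(u^2+|\eta|^2)^{r+1}+a^2+|\epsilon|^2 ,
\]
where $u,a\in\R$, the vector $\eta=(\eta_m,\eta_d,\eta_b)$ has the same shape as $\mu$, and $\epsilon=(\epsilon_1,\epsilon_2)\in\mathrm{Sym}^2\R^N\oplus\R$. The additive group $\R^N\times W$ acts affinely on $\R^q\times\R^N\times W$ by
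\begin{equation} \label{eq:H}
(p,w)\cdot(y,\xi,v)=\big(y,\ \xi+up,\ v+(\xi+\tfrac12up)p+w\big).
\end{equation}
Define a polynomial map into this group by
\[
\gamma(y)=\big(u^{r-1}\eta_d\,;\ a\epsilon_1-u^{r-2}\eta_m\eta_d,\ \ a\epsilon_2+u^rQ(\eta/u),\ \ \nu(y)\big),
\]
and let $t\in\R$ act as $t\gamma(y)$. If $u=0$, this flow fixes $\xi$. If $u\neq0$, then in terms of $\mu=\eta/u$ and $s=tu^r$ it reads
\begin{equation} \label{eq:flow}
\begin{aligned}
\xi'&=\xi+s\eta_d, &\qquad v_1'&=v_1+s\big(\tfrac12(\xi+\xi')-m\big)d+ta\epsilon_1,\\
v_3'&=v_3+t\nu, & v_2'&=v_2+sQ(\mu)+ta\epsilon_2 .
\end{aligned}
\end{equation}
We claim that {\em the restrictions to $y=0$ of the continuous invariants of the flow are exactly the functions $F(\xi)$ with $F\in\mathcal C_M$.}

Let $f$ be a continuous invariant. Take $u=0$, $\eta=0$, $(a,\epsilon)=\lambda(a_0,\epsilon_0)$ and $t=t_0/\lambda^2$, and let $\lambda\to0$. We find that on $y=0$ the function $f$ is unchanged when $v$ is translated by $t_0(a_0\epsilon_0,\,a_0^2+|\epsilon_0|^2)$. These vectors span $W$, so $f(0,\xi,v)=F(\xi)$. Next, lift $(m,d)\in M$ to a zero $\mu$ of $Q$. Take $\eta=u\mu$, $a=0$, $\epsilon=0$, $\xi=m-\sigma d$ and $t=2\sigma u^{-r-1}$. Then $\xi'=m+\sigma d$, the coordinates $v_1,v_2$ are unchanged, and $t\nu\to0$ as $u\to0$. So $F\in\mathcal C_M$.

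Conversely, let $F\in\mathcal C_M$. Let $E$ be the equivalence relation whose classes are the orbits in $y\neq0$ and the level sets of $F(\xi)$ in $y=0$. By Lemma \ref{lem:ext}, it suffices to show that $E$ is closed. Consider a convergent sequence of pairs related by the flow, with $y\neq0$. If $y$ does not tend to $0$, then $t=(v_3'-v_3)/\nu$ converges, and the limits lie in one orbit. So let $y\to0$. If $u=0$ along a subsequence, or if $s$ is bounded along a subsequence, then $\xi$ and $\xi'$ have the same limit. Otherwise $|s|\to\infty$. Since $|ta\epsilon|\leq|t\nu|$ is bounded, Equation \ref{eq:flow} gives
\[
Q(\mu)\to0,\qquad \big(\tfrac12(\xi+\xi')-m\big)d\to0 .
\]
Along a subsequence, $d$ therefore tends to a unit vector, $m$ tends to the limit of $\frac12(\xi+\xi')$, and the limit of $(m,d)$ lies in $M$. As $\xi'-\xi$ is a multiple of $d$, the function $F$ takes the same value at the limits of $\xi$ and $\xi'$. This proves the claim.

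{\em Step 2: an affine action.} Write $\gamma(y)=\sum_{\alpha\in I}\gamma_\alpha y^\alpha$, where $I$ consists of the multi-indices with $|\alpha|\leq2r+2$. For every $\alpha\neq0$, choose a factorisation $y^\alpha=y_{i(\alpha)}y^{\alpha^-}$ and introduce a new coordinate $x_\alpha$. Let $A$ be the space of all $(y,\xi,v,x)$. An element $\tau\in\R^I$ acts on $(y,\xi,v)$ as $\sum\tau_\alpha\gamma_\alpha$ does in Equation \ref{eq:H}, and on $x$ by
\[
x_\alpha\mapsto x_\alpha+\tau_\alpha-y_{i(\alpha)}\tau_{\alpha^-}.
\]
This is an affine action of $\R^I$. For a given point and a given $t$, recursion on $|\alpha|$ produces a unique $\tau$ with $\tau_0=t$ that moves the point into $x=0$. It depends polynomially on the point and on $t$. If $x$ was already zero, then $\tau_\alpha=ty^\alpha$, and $\tau$ acts as the flow of Step 1.

Consequently, restriction to $x=0$ identifies the continuous invariants on $A$ with those of the flow. Moreover, a point with $y\neq0$ is moved into $\{x=0,\,v_3=0\}$ by a unique $\tau$, which is polynomial in the point and in $1/\nu(y)$.

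{\em Step 3: a linear action.} Ordinary homogenisation would add a hyperplane on which we have no control, so we use two homogenising coordinates. Let $B$ be the space of all $z=(v,x)$. The action on $A$ has the form
\[
\xi\mapsto\xi+up(\tau),\qquad z\mapsto z+\ell(\tau)+L_\tau(y,\xi).
\]
Here $p$ and $\ell$ are linear in $\tau$, the map $p$ is onto $\R^N$, and $L_\tau$ is linear in $(y,\xi)$. Let $y^*$ be the parameter vector with $a=1$ and all other entries zero. Let $V$ be the space of all $(\rho,y,\xi,z_1,z_2)$, with $\rho\in\R^2$ and $z_1,z_2\in B$. An element $(\tau,\beta)$ of $\R^k=\R^I\times B$ fixes $\rho$ and $y$, and acts by
\begin{align*}
\xi&\mapsto\xi+up(\tau),\\
z_1&\mapsto z_1+\rho_1\ell(\tau)+L_\tau(y,\xi)-\rho_2\beta,\\
z_2&\mapsto z_2+\rho_2\ell(\tau)+\rho_2L_\tau(y^*,0)+\rho_1\beta .
\end{align*}
This is a linear action. Its generators are strictly triangular for the three blocks $(\rho,y)$, $\xi$ and $(z_1,z_2)$, and they depend on the data as stated. For $\rho\neq0$, the map
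\[
\Phi=|\rho|^{-2}\big(\rho_1y+\rho_2^2y^*,\ \rho_1\xi,\ \rho_1z_1+\rho_2z_2\big)\in A
\]
commutes with $\tau$ and is unchanged by $\beta$. Denote its first component by $\tilde y$.

Put $\iota(\xi)=((1,0),0,\xi,0,0)$. The subspace $\rho=(1,0)$, $z_2=0$ is a copy of $A$, so $f\circ\iota\in\mathcal C_M$ for every continuous invariant $f$. Conversely, extend $F\in\mathcal C_M$ to a continuous invariant $f_A$ on $A$. Multiply $f_A\circ\Phi$ by a continuous function of $\rho$ which vanishes near $0$ and equals $1$ at $(1,0)$. This proves (i).

For (ii), take a continuous invariant $f$ and two points which no invariant polynomial separates. They have the same $\rho$ and $y$, and there are three cases.

If $\rho\neq0$ and $\tilde y\neq0$, a unique $(\tau,\beta)$ moves a given point to one with $\Phi\in\{x=0,\,v_3=0\}$ and $\rho_1z_2=\rho_2z_1$. The coordinates of this normal form are rational invariants. Their denominators are polynomials in $(\rho,y)$ which do not vanish in this case, and clearing them gives invariant polynomials. So our two points have the same normal form and lie in one orbit.

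If $\rho\neq0$ and $\tilde y=0$, then $\rho_1\neq0$. For this fixed $\rho$, the map $\Phi$ is an affine surjection onto $A$ whose fibres are the $B$-orbits. So $f$ is the pull-back of a continuous invariant on $A$. By Steps 1 and 2 and the hypothesis on $\mathcal C_M$, it is constant where $\tilde y=0$.

Finally, let $\rho=0$. Acting with $\beta_0/\lambda$ at $\rho=\lambda(1,0)$ and at $\rho=\lambda(0,1)$, and letting $\lambda\to0$, shows that $f$ is independent of $z_1$ and $z_2$ on $\rho=0$. Since $p$ is onto, it is then independent of $\xi$ when $u\neq0$, and by continuity also when $u=0$.

In every case $f$ agrees at the two points, and Lemma \ref{lem:sep} gives (ii). \eop

A function $F$ {\em respects} a relation $R$ if $F(x)=F(x')$ whenever $(x,x')\in R$.

\begin{lemma} \label{lem:rel}
Every elementary relation $R\subset\R^n\times\R^n$ gives a folding rule whose representation is Weierstrass if and only if all continuous functions respecting $R$ are constant.
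\end{lemma}

{\em Proof:} Add the diagonal to $R$, and use coordinates $(\kappa,x,x')$ on $\R^{1+2n}$. Let $M$ consist of the pairs $(m,d)$ of the following four kinds:
\begin{itemize}
\item $m$ has $\kappa\geq0$, and $d$ is a coordinate direction of $x'$;
\item $m$ has $\kappa\leq0$, and $d$ is a coordinate direction of $x$;
\item $m\in\{0\}\times R$, and $d$ is the $\kappa$ direction;
\item $m$ lies on the $\kappa$ axis, and $d$ is the $\kappa$ direction.
\end{itemize}
Let $F\in\mathcal C_M$. For $\kappa\geq0$, the first three kinds give $F(\kappa,x,x')=F_\kappa(x)$ and $F(-\kappa,x,x')=F_\kappa(x')$, where $F_\kappa$ respects $R$. The fourth makes $F_\kappa(0)$ independent of $\kappa$. So if only constants respect $R$, Proposition \ref{prop:fold}(ii) applies.

Otherwise, take a non-constant $F_1$ respecting $R$, with $F_1(0)=0$. Then
\[
\max(\kappa,0)F_1(x)+\max(-\kappa,0)F_1(x')
\]
is a non-constant element of $\mathcal C_M$. But a polynomial in $\mathcal C_M$ is independent of $x$ and of $x'$, and hence constant. By Proposition \ref{prop:fold}(i), the representation is not Weierstrass. \eop

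\subsection{Devil's staircases}

By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat}, there is an integer polynomial $P(e,n_1,\dots,n_m)$ such that the sets
\[
D_e=\{(n_1,n_2,n_3,n_4): n\in\Z^m,\ P(e,n)=0\},\qquad e\in\Z,
\]
include every computably enumerable subset of $\Z^4$. A suitable $e$ can be computed from a program which enumerates the subset. Put $J(n_1,n_2)=\{s\in\R:|n_1s-n_2|\leq2\}$. We say that $(e,\omega)\in\Z\times[0,1]$ {\em describes} a compact set $Z\subset[0,1]$ if
\begin{enumerate}
\item[(A)] for every $s\in[0,1]\setminus Z$, some $n\in D_e$ has $|n_1s-n_2|<1$ and $|n_3\omega-n_4|\leq0.25$;
\item[(B)] $J(n_1,n_2)\cap Z=\emptyset$ whenever $n\in D_e$ and $|n_3\omega-n_4|\leq0.35$.
\end{enumerate}

\begin{lemma} \label{lem:stairs}
There is an elementary relation $R_{e,\omega}$, given by inequalities with coefficients in $\Q[e,\omega]$, with the following property. If $(e,\omega)$ describes $Z$, then all continuous functions respecting $R_{e,\omega}$ are constant if and only if $Z$ is countable.
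\end{lemma}

{\em Proof:} Let $\|\cdot\|$ be the maximum norm on $\R^m$, and let $\delta(\theta)$ be the distance from $\theta$ to $\Z^m$ in this norm. Choose an integer polynomial $C(e,\theta)\geq20$ such that
\begin{equation} \label{eq:lip}
|P(e,\theta)-P(e,\theta')|\leq C(e,\theta)\,\|\theta-\theta'\|\qquad\text{whenever }\|\theta-\theta'\|\leq1 .
\end{equation}
Let $\Omega=[0,1]\times[0,1]\times[0,\infty)\times\R^m$, with coordinates $(s,c,t,\theta)$. We relate every point of $\R^{m+3}$ to its nearest point in $\Omega$. Within $\Omega$ we relate
\begin{enumerate}
\item[(1)] $(s,c,t,\theta)$ to its translates by the unit coordinate vectors of $\theta$;
\item[(2)] $(s,c,t,\theta)$ to $(s,\max(c-t\|\theta\|,0),0,0)$, if $\|\theta\|\leq\frac12$;
\item[(3)] $(0,c,0,0)$ to the origin;
\item[(4)] $(s,c,t,\theta)$ to $(s',c,t,\theta)$, if
\[
P(e,\theta)=0,\quad t\geq C(e,\theta),\quad |\theta_1s-\theta_2|\leq1,\quad|\theta_1s'-\theta_2|\leq1,\quad|\theta_3\omega-\theta_4|\leq0.25 .
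\]
\end{enumerate}
Apart from (4), these relations are finite unions of closed rational polyhedra. So $R_{e,\omega}$ has the required form.

Let $F$ be continuous and respect $R_{e,\omega}$, and put $F_c(s)=F(s,c,0,0)$. By (1) and (2), $F(s,c,t,n)=F_c(s)$ for all $t\geq0$ and $n\in\Z^m$. By (A) and (4), $F_c$ is locally constant on $[0,1]\setminus Z$. If $Z$ is countable, then $F_c$ takes countably many values and so is constant. By (3), its value does not depend on $c$. Every point is linked by a finite chain to some $(s,c,0,0)$, so $F$ is constant.

If $Z$ is uncountable, it contains a Cantor set and so carries a probability measure without atoms. Let $\varphi$ be its distribution function. Define
\[
F(s,c,t,\theta)=\varphi(s)\max\big(c-t\delta(\theta),0\big)
\]
on $\Omega$, and extend $F$ by nearest-point projection. This function is continuous and non-constant, and it respects (1), (2) and (3). In (4), both values vanish unless $\delta(\theta)<1/C(e,\theta)$. In that case, let $n$ be the integer point nearest to $\theta$. Equation \ref{eq:lip} gives $|P(e,n)|<1$, so $P(e,n)=0$. Since $\|\theta-n\|<0.05$, we have $|n_3\omega-n_4|\leq0.35$ and $s,s'\in J(n_1,n_2)$. By (B) this interval misses $Z$, so $\varphi(s)=\varphi(s')$. \eop

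\subsection{Proof of the main theorem}

Apply Lemma \ref{lem:rel} and Proposition \ref{prop:fold} to $R_{e,\omega}$. This gives commuting matrices $N_i$ over $\Q[e,\omega]$ with vanishing triple products. Whenever $(e,\omega)$ describes $Z$, we have $(e,\omega)\in\mathcal W$ if and only if $Z$ is countable.

We finish with the classical coding of trees by compact sets, as in Hurewicz's theorem \cite[\S27]{Kechris}. A {\em tree} $T$ is a set of finite sequences of non-negative integers which is closed under taking prefixes. It is {\em well-founded} if it has no infinite branch. Well-foundedness of primitive recursive trees, given by their programs, is $\Pi^1_1$-complete \cite[Ch.~16]{Rogers}. The well-founded trees do not form a Borel subset of the space of all trees \cite[\S27]{Kechris}.

Let $Z_T\subset[0,1]$ consist of the numbers with decimal digits in $\{0,1,2\}$ that satisfy the following condition. Whenever the digits begin with $0^{a_1}b_1\cdots0^{a_j}b_j$, where $j\geq1$ and all $b_i\neq0$, the sequence $(a_1,\dots,a_j)$ belongs to $T$. This set is compact. If $T$ is well-founded, each of its elements has finitely many non-zero digits, so it is countable. If $T$ has an infinite branch, the free choice of the $b_i$ makes it uncountable.

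The set $Z_T$ is a decreasing intersection of finite unions of closed rational intervals, and each union can be computed from finitely many queries to $T$. By compactness, a closed rational interval which misses $Z_T$ is seen to do so at a finite stage.

For (i), let $T$ be primitive recursive. By the last remark, we can compute an $e$ with
\[
D_e=\{(n_1,n_2,0,0): n_1\geq1,\ J(n_1,n_2)\cap Z_T=\emptyset\}.
\]
Then $(e,0)$ describes $Z_T$. Indeed (B) is immediate, and for (A) we take $n_1$ large and $n_2$ nearest to $n_1s$. So $(e,0)\in\mathcal W$ exactly when $T$ is well-founded, which proves hardness.

For the upper bound, rescaling shows that $(e,0)\notin\mathcal W$ exactly when some continuous invariant has distance at least $1$, on the unit ball, from every invariant polynomial. It suffices to test polynomials with rational coefficients, since the $N_i(e,0)$ are rational. A continuous function can be coded by a sequence of rational polynomials $f_j$ with $|f_{j+1}-f_j|\leq2^{-j}$ on the ball of radius $j$. All the conditions involved can be checked at rational points and rational group elements, so they are arithmetical in this code. Hence the set in (i) is $\Pi^1_1$.

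For (ii), fix a computable bijection $j(n_1,n_2)$ from the integer pairs with $n_1\geq1$ to the positive integers. Choose $e_0$ with
\[
D_{e_0}=\{(n_1,n_2,10^{\,j(n_1,n_2)-1},n_4): n_1\geq1,\ n_2,n_4\in\Z\}.
\]
For an arbitrary tree $T$, let $\omega(T)\in[0,1]$ have decimal digit $0$ in place $j(n_1,n_2)$ if $J(n_1,n_2)$ misses $Z_T$, and digit $5$ otherwise. The distance from $10^{j-1}\omega(T)$ to $\Z$ is at most $\frac1{18}$ in the first case and at least $\frac49$ in the second. So $(e_0,\omega(T))$ describes $Z_T$. Each digit vanishes on an open set of trees, so $T\mapsto(e_0,\omega(T))$ is a Borel map. The preimage of $\mathcal W$ under this map is the set of well-founded trees, and therefore $\mathcal W$ is not Borel. \eop

\section{Discussion} \label{sec:discussion}

We have found the groups for which invariant polynomials always suffice, given a weight criterion for reductive groups acting on any number of vectors and covectors, and determined the complexity of the problem for general representations. In particular, polynomial inputs are sufficient for momenta under $SO(1,3)$, with or without permutations. They are insufficient for large collections of traceless symmetric tensors, or if only the connected Lorentz group is imposed on momenta.

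Two obstacles to a general theorem were identified in \cite{Haddadin}: describing the space of points that continuous invariants can distinguish, and testing whether polynomials separate that space. Our construction shows that the first alone can be responsible for all of the difficulty. In the representations of Theorem \ref{thm:main}, invariant polynomials separate orbits on an explicit open set and see only $(\rho,y)$ outside it. It is the continuous invariants which detect whether a tree has a branch.

Several questions remain. We made no attempt to minimise $k$ in Theorem \ref{thm:main}. Theorem \ref{thm:groups} shows that $k=1$ is impossible, and we do not know whether $k=2$ can occur. The construction uses sums of squares, so it does not settle the analogous question for complex representations. Finally, Theorem \ref{thm:weights} applies to every real form, and it should be possible to extend the list in Corollary \ref{cor:simple} beyond the split ones.

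\appendix
\section{The split simple groups}

We prove Corollary \ref{cor:simple}. By Theorem \ref{thm:odd}, a representation fails exactly when some non-empty, linearly independent set of weights has its sum in $2\Z\Lambda$. In rank one, this leaves the binary forms of odd degree and of degree two.

Let the rank be at least two, and suppose that $V$ does not fail. If $\langle\lambda,\alpha^\vee\rangle\geq2$ for a weight $\lambda$ and a root $\alpha$, then $\lambda-2\alpha$ is a weight congruent to $\lambda$ modulo $2\Z\Lambda$. So $\lambda$ is proportional to $\alpha$. If the highest weight is not minuscule, it is therefore $c\alpha$, where $\alpha$ is the highest short root and $c\geq1$. Pairing with a root $\beta\neq\pm\alpha$ such that $\langle\alpha,\beta^\vee\rangle=1$ shows that $c=1$.

In this case the non-zero weights are the short roots. For $A_n$, $B_n$, $C_2$, $C_3$ and $G_2$, they form a sum of root systems of type $A$, whose non-zero maximal minors are $\pm1$. In every other type they contain $D_4$, and the four roots $e_1\pm e_2$, $e_3\pm e_4$ cause failure.

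It remains to go through the minuscule representations. For the defining representations of $C_n$ and $D_n$, the weights form a basis up to sign. For the defining representation of $A_n$ and the spinors of $B_3$, they consist, up to sign, of a basis and its sum. All of these pass, as do the representations equivalent to them through triality or low-rank isomorphisms. For $\wedge^3\R^6$, the weights are linearly equivalent, up to sign, to the ten vectors $e_{ij}=e_i+e_j$ in $\Z^5$. Five of these are independent exactly when they form a graph in which each component has a single cycle, of odd length. On five vertices such a graph is connected, and the determinant is $\pm2$. As $\Z\Lambda$ has index $2$ in $\Z^5$, this case passes too.

The other minuscule representations fail, because the following sets of weights are independent and have their sums in $2\Z\Lambda$.
\begin{itemize}
\item For $\wedge^2\R^5$, take $e_{12},e_{13},e_{23}$, with sum $-2e_{45}$.
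\item For $\wedge^2\R^6$, take $e_{12},\dots,e_{16}$, with sum $2(e_{12}+e_{13}-e_{23})$.
\item For $\wedge^j\R^d$ with $d\geq7$ and $2\leq j\leq d/2$, add $f=\sum_{i=7}^{j+4}e_i$ to each of $e_{12},e_{13},e_{23},e_{45},e_{46},e_{56}$. The sum is $2(e_{12}+e_{34}+e_{56}+3f)$.
\item For the spinors of $B_n$, $n\geq4$, and the half-spinors of $D_5$, take the four weights $\frac12(\pm1,\pm1,\pm1,1,\dots,1)$ with an even number of minus signs. The sum is $2(e_4+\dots+e_n)$.
\item The half-spinors of $D_n$, $n\geq6$, and the minuscule representations of $E_6$ and $E_7$ contain half-spinors of a Levi factor $D_5$, whose weights span an affine subspace missing the origin. Let $\lambda$ be the highest of these, and put $\sigma=e_1+\dots+e_5$ in the coordinates of $D_5$. Take $\lambda$ and the five weights $\lambda-\sigma+e_i$. The sum is $2(3\lambda-2\sigma)$, and $2\sigma$ lies in the root lattice. \hfill$\Box$
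\end{itemize}

\end{document}
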